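\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\MM}{\mathfrak{M}_n}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\title{Calibrating a Perturbed Monotone Predictor of No-Purchase Choice:\\ When the Error Floor Can Be Removed, and How Fast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that records only purchases can estimate its no-purchase probability by calibrating an external predictor. Xiong, Talluri and Wang (2026) study a predictor whose logit is an increasing function of the true logit plus an arbitrary perturbation of size $\Delta$. Their error bound has a floor of order $\Delta$. We determine how far this bound can be improved. Under their design conditions the order of the floor is optimal, because the parameter need not be identified. If the covariates have a density bounded above and below, the floor disappears, but the minimax error is of order $\Delta/\log n$. If the density is also $\beta$-H\"older, the minimax error is of order $\Delta(\log n/n^2)^\beta$ for $\beta<1/4$, $\Delta\log n/\sqrt n$ for $\beta=1/4$, and $\Delta/\sqrt n$ for $\beta>1/4$. The upper and lower bounds match up to constants in every fixed dimension, for known inside utilities and for $\Delta$ between $n^{-1/2}\log n$ and a small constant. Maximum rank correlation attains none of these rates: it can stay at the floor even when the covariates are uniform.
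\end{abstract}

\section{Introduction}

Transaction records show what customers bought, but not how many left without buying. \citet{XTW} propose to fill this gap with an auxiliary predictor of the no-purchase probability. In a logit choice model the true no-purchase log-odds equal $\gamma^{*\top}z-s$, where $z$ holds the features of the outside option and $s$ is the inclusive value of the assortment. The coefficient of $s$ is known, so a predictor that reveals the direction of this index reveals $\gamma^*$.

Their worked example of a nonlinear predictor is an increasing link plus a perturbation of size $\Delta$, which need not be monotone or continuous. With known inside utilities, fixed dimension and design exponents equal to one, their Corollary~3 bounds the error of maximum rank correlation (MRC) by a multiple of
\begin{equation}\label{eq:old}
\sqrt{\log n/n}+\Delta .
\end{equation}
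They describe terms of the second kind as an irreducible floor. Yet the perturbed predictor is still an exact function of the true index. It is therefore natural to ask whether the floor comes from the proof, the estimator or the data.

The answer depends on the design, that is, on the law of $(z,s)$. We obtain the following orders for the best possible worst-case error.
\begin{center}
\begin{tabular}{lll}
\toprule
Design & Error & Result\\
\midrule
Conditions of \citet{XTW} only & at least $\Delta$ & Proposition~\ref{prop:comb}\\
Density bounded above and below & $\Delta/\log n$ & Theorem~\ref{thm:zero}\\
\quad and $\beta$-H\"older, $0<\beta<1/4$ & $\Delta(\log n/n^2)^{\beta}$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
\quad and $\beta$-H\"older, $\beta=1/4$ & $\Delta\log n/\sqrt n$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
\quad and $\beta$-H\"older, $1/4<\beta\le1$ & $\Delta/\sqrt n$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
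\bottomrule
\end{tabular}
\end{center}

\paragraph{Contributions.}
(i) We prove lower bounds by constructing a link and a design that oscillate together and imitate a change in $\gamma^*$. (ii) We give estimators that match these bounds, including the logarithms. For H\"older designs they rest on a dichotomy: oscillation of the link is either strong enough to reveal its own direction, or too weak to mislead an average of local slopes. (iii) We show that MRC can remain at the floor under a uniform design, so the improvement requires a different estimator.

\section{Related Literature}

\subsection{Calibration and Index Estimation}

The model, the index identity and the bound \eqref{eq:old} are due to \citet{XTW}. Statistically, this is a single-index model with an unknown link. Three lines of work give polynomial rates for its direction.
\begin{itemize}
\item \emph{Monotone links} allow rank estimation \citep{Han,Sherman} and isotonic least squares \citep{BDJ}.
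\item \emph{Smooth links} allow the averaging of derivatives \citep{PSS}. \citet{HJS} improve such averages iteratively, using windows that are thin along the current direction. Our secant step borrows this idea.
\item \emph{Special designs}, such as elliptical ones, allow root-$n$ estimation with a general link \citep{LD}.
\end{itemize}
In our setting the link is neither monotone nor smooth, and the design is unknown and has no symmetry.

\subsection{Estimation with Rough Nuisance Functions}

An identified parameter may fail to be uniformly estimable when nuisance functions are unrestricted \citep{RB,RR}. \citet{HM} give a result of this kind for regression functionals under an unknown design. Our Lemma~\ref{lem:freeze}, which hides randomness in the fine structure of a covariate, is a version of the device used by \citet{RR}, \citet{SP} and \citet{NBW}.

The closest lower bounds are those of \citet{RTLV}, from whom we take the idea of perturbing two nuisance functions with common random signs. For their functionals, root-$n$ estimation requires the two smoothness indices to sum to at least half the dimension. With a scalar index and no smoothness of the link, that rule would suggest a threshold of $\beta=1/2$. The threshold here is $1/4$, because detectable oscillation of the link gives away the index. The number $1/4$ is familiar from quadratic functionals \citep{BR,SGWH}, and our binned quadratic statistic is related to the conditional independence tests of \citet{NBW}. We know of no earlier result giving the rates above for an index direction.

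\section{Problem Setup}\label{sec:setup}

\paragraph{Choice model.}
A customer chooses by multinomial logit among the offered items, with utilities $u_i$, and an outside option, with utility $\gamma^{*\top}z$. Put $s=\log\sum_i e^{u_i}$, $w=(z,s)$ and $\eta_\gamma(w)=\gamma^\top z-s$. The no-purchase probability is $p_0(w)=\mathrm{logistic}(\eta(w))$, where $\eta=\eta_{\gamma^*}$. Let $\B$ be the closed Euclidean unit ball of $\R^d$. We take $\gamma^*\in\B$ and $w\in\mathcal W=\B\times[-3,3]$.

\paragraph{Data and predictor.}
We observe $n$ independent copies of $(W,Y)$, where $W=(Z,S)$ describes a purchase session and $Y$ is the predictor's logit. The inside utilities, and hence $S$, are known. Let $f$ be the density of $W$ relative to the uniform law on $\mathcal W$.

\begin{assumption}[Perturbed monotone link]\label{as:link}
$Y=h(\eta(W))$ for a measurable $h$. There is a function $h_0$ with $\|h-h_0\|_\infty\le\Delta$ and $h_0(t)-h_0(t')\ge t-t'$ for all $t\ge t'$.
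\end{assumption}

This is Assumption~7 of \citet{XTW}, with their slope bound $m_0$ normalized to one by rescaling $Y$. Both $h$ and $h_0$ are unknown.

\begin{assumption}[Design]\label{as:design}
For a fixed $L>1$ and $\beta\in[0,1]$, we have $1/L\le f\le L$ and $|f(w)-f(w')|\le L\|w-w'\|^\beta$ on $\mathcal W$.
\end{assumption}

For $\beta=0$ the second condition is vacuous. Appendix~\ref{app:comb} shows that Assumption~\ref{as:design} implies the design conditions of \citet[Assumption~6]{XTW} with exponents one.

Every design can arise from purchase-only data. Offer two items of utility $s-\log 2$, and let contexts $(z,s)$ arrive with density proportional to $f/(1-p_0)$. Purchase sessions then have density $f$, and the purchased item is a fair coin. Our lower bounds therefore also hold for estimators that see the purchased item.

\paragraph{Minimax error.}
Let $\MM(\beta,\Delta)$ be the infimum of all $r$ for which some estimator satisfies $\Pr(\|\hat\gamma-\gamma^*\|>r)\le1/4$ in every model obeying Assumptions~\ref{as:link} and~\ref{as:design}. Estimators may use $\beta$, $L$ and $\Delta$. Except in the two examples (Propositions~\ref{prop:comb} and~\ref{prop:mrc}), we assume
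\begin{equation}\label{eq:range}
n\ge n_0,\qquad n^{-1/2}\log n\le\Delta\le\Delta_0 .
\end{equation}
The lower limit is within a factor $\sqrt{\log n}$ of the point where the floor starts to dominate \eqref{eq:old}. The positive constants $n_0,\Delta_0,c,C$, and those implicit in $\asymp$, depend only on $(d,\beta,L)$. A dyadic number is an integer power of two. A \emph{cell} of length $\lambda$ is an interval $[j\lambda,(j+1)\lambda)$ with $j\in\mathbb Z$. We write $D$ for the dyadic number in $(\Delta/2,\Delta]$ and $\{y\}$ for the fractional part of $y$.

\section{Key Structural Insights}\label{sec:key}

The predictor orders indices correctly when they differ by more than $2\Delta$. This is enough to remove $h_0$. Using the first half of the sample, choose any $\tilde\gamma\in\B$ such that
\begin{equation}\label{eq:pilot}
Y_k\le Y_l\ \Longrightarrow\ \eta_{\tilde\gamma}(W_k)\le\eta_{\tilde\gamma}(W_l)+2\Delta\qquad\text{for all }k,l.
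\end{equation}
Put $\psi(y)=\max\{\eta_{\tilde\gamma}(W_k):Y_k\le y\}$, with $\max\emptyset=-4$, and $g=\psi\circ h$.

\begin{lemma}[Linearization]\label{lem:pilot}
Under Assumptions~\ref{as:link} and~\ref{as:design}, with probability at least $1-C/n$,
\[
\|\tilde\gamma-\gamma^*\|\le6\Delta,\qquad g(t)\le t+8\Delta\ \ (t\ge-4),\qquad g(t)\ge t-9\Delta\ \ (|t|\le3/2).
\]
\end{lemma}

Our estimators work with the second half of the sample and the responses $U=\psi(Y)=g(\eta)$. Their analysis is conditional on the first half and on the event of Lemma~\ref{lem:pilot}.

The next lemma shows that, below the scale $\Delta$, a deterministic link can imitate noise. Call a law $P$ of $(W,Y)$ a \emph{rounding law along $\gamma$} if $W$ has a density $f$ and $Y=D(\lfloor\eta_\gamma(W)/D\rfloor+J)$ with $J\in\{0,1\}$.

\begin{lemma}[Freezing]\label{lem:freeze}
Let $P$ be a rounding law along $\gamma$. Then $P^{\otimes n}$ is a total variation limit of mixtures of $n$-sample laws of models with parameter $\gamma$, link $h(t)=D(\lfloor t/D\rfloor+J_0(t))$ and design density
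\[
w\mapsto f(w)\,\frac{P(J=J_0(t)\mid W=w)}{P(J=J_0(t)\mid\eta_\gamma(W)=t)},\qquad t=\eta_\gamma(w).
\]
The mixtures are over measurable $J_0:\R\to\{0,1\}$ for which the denominator is positive.
\end{lemma}

The proofs are in Appendix~\ref{app:key}. The links in Lemma~\ref{lem:freeze} satisfy Assumption~\ref{as:link} with $h_0(t)=t$. If $J$ depends on $W$ only through $\eta_\gamma$, the design is unchanged. Otherwise the design absorbs the remaining dependence, so data generated along one direction can be explained along another.

\section{Designs without Smoothness}\label{sec:rough}

\subsection{Example: A Design with Gaps}

\begin{proposition}[The floor is attained]\label{prop:comb}
For each $\Delta\in(0,1]$ there are a design and a link satisfying Assumption~\ref{as:link} such that all $\gamma^*$ with $\|\gamma^*\|\le\Delta/32$ give the same law of $(W,Y)$. For each such $\gamma^*$, Assumption~6 of \citet{XTW} holds with exponents one and constants depending only on $d$.
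\end{proposition}

In this example the inclusive values form clusters and the predictor rounds its output. Thus the order of the floor in \eqref{eq:old} cannot be improved without a further condition on the design.

\subsection{Tail-Balance Calibration}

Now suppose that $f$ is bounded above and below. Let $P_n$ be the empirical law of the second half of the sample, and put
\[
T_n(\gamma,\nu,t)=P_n\big(U>0,\ \nu^\top Z\ge1/2,\ \eta_\gamma(W)\le t\big).
\]
At $\gamma^*$, opposite directions $\nu$ give comparable frequencies. For a large constant $K$, we therefore choose any $\hat\gamma$ within $6\Delta$ of $\tilde\gamma$ such that
\begin{equation}\label{eq:balance}
T_n(\hat\gamma,\nu,t)\le K\Big(T_n(\hat\gamma,-\nu,t)+\frac{\log n}{n}\Big)\qquad\text{for all }\|\nu\|=1,\ |t|\le1 .
\end{equation}

\begin{theorem}[Bounded densities]\label{thm:zero}
$\MM(0,\Delta)\asymp\Delta/\log n$, and the estimator \eqref{eq:balance} attains this rate.
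\end{theorem}

The proofs for this section are in Appendix~\ref{app:rough}. The logarithm has a simple source. If a parameter at distance $x$ from $\gamma^*$ passes the test, the mass of positive responses can grow by only a constant factor as the index advances by $x$. That mass must climb from $\log n/n$ to order $\Delta$ over a distance of order $\Delta$, which takes order $\log n$ steps.

\section{H\"older Designs}\label{sec:holder}

For $\beta\in(0,1]$ define
\[
\rho_n=\begin{cases}(\log n/n^2)^\beta,&\beta<1/4,\\ \log n/\sqrt n,&\beta=1/4,\\ 1/\sqrt n,&\beta>1/4.\end{cases}
\]
A heuristic explains these rates. Let the link oscillate with wavelength $\lambda$ and amplitude $a\Delta$, where $a\le1$. The design can oscillate in phase with amplitude $\lambda^\beta$, and the product imitates a parameter shift of size $\Delta a\lambda^\beta$. About $n^2\lambda$ pairs of observations have indices within $\lambda$ of each other. A search over directions therefore finds the oscillation when $n^2\lambda a^4\gg\log n$. Among undetectable oscillations, the finest are the most harmful when $\beta<1/4$. At $\beta=1/4$ all wavelengths are equally harmful, and their effects add up.

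\subsection{Contest-and-Secant Calibration}

For the upper bound we replace $\beta$ by $\min(\beta,1/3)$ and enlarge $L$. This leaves $\rho_n$ unchanged. Fix a small dyadic constant $\epsilon$ and a large constant $K$. Each round starts with a center $\bar\gamma$ and a dyadic radius $x$, and aims to halve the radius.

Let $\ell=\epsilon x$ and $\lambda_m=2^{-m}\ell$. Define $M$ by $\lambda_M\in[\log n/n^2,\,2\log n/n^2)$, and put
\[
\omega_m=\min\{m^2,\ (M+1-m)^2,\ \log n\},\qquad c_m=\lambda_m^{2\beta}\omega_m\qquad(1\le m\le M).
\]
Let $\mathcal I$ be the family of intervals $[j\ell/2,\,j\ell/2+\ell)\subseteq[-1,1]$ with $j\in\mathbb Z$.

\paragraph{Contest.}
Fix candidates $\gamma,\gamma'$ and put $N=\lceil\epsilon^2n\ell\rceil$. For $I\in\mathcal I$, take the first $4N$ observations in the \emph{square} $\{\eta_\gamma\in I,\ \eta_{\gamma'}\in I\}$ and number them from $1$ to $4N$. For each cell $b\subset I$ of length $\lambda_m$ let
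\[
\hat\mu_m^I(b)=\frac{2^m}{N}\sum_{i=1}^N(U_i-U_{N+i})\One\{\eta_\gamma(W_i)\in b\}.
\]
Define $\check\mu^I_m(b)$ in the same way from the other $2N$ observations, and put
\[
Q(\gamma,\gamma')=\sum_{I\in\mathcal I}\sum_{m=1}^Mc_m\lambda_m\sum_b\hat\mu^I_m(b)\,\check\mu^I_m(b).
\]
This measures how much of the variation within squares is explained by $\eta_\gamma$. We say that $\gamma$ \emph{defeats} $\gamma'$ if $\|\gamma-\gamma'\|\ge x/16$ and $Q(\gamma,\gamma')>Q(\gamma',\gamma)+x^2/K$.

\paragraph{Secant.}
Let $O_0,\dots,O_d$ be the balls of radius $1/(8d)$ around $0,e_1/2,\dots,e_d/2$, where the $e_j$ are the coordinate vectors. For $|t|\le1/2$, take the first $N'=\lceil\epsilon nx\rceil$ observations in each \emph{window} $\{Z\in O_j,\ \eta_{\bar\gamma}\in[t,t+x)\}$. The $i$th observations of the $d+1$ windows determine an affine function of $z$ that interpolates their residuals $U-\eta_{\bar\gamma}(W)$. Let $\hat v$ be its gradient, averaged over $i\le N'$ and integrated over $t\in[-1/2,1/2]$. Any statistic that lacks enough observations is set to zero.

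\begin{algorithm}[ht]
\caption{Contest-and-Secant Calibration}\label{alg}
\begin{algorithmic}[1]
\State Compute $\tilde\gamma$ and $\psi$. Set $\bar\gamma\gets\tilde\gamma$, and let $x$ be the dyadic number in $[6\Delta,12\Delta)$.
\While{$x\ge K\Delta\rho_n$}
\State Let $\Gamma$ be the set of points of $n^{-5}\mathbb Z^d$ within $2x$ of $\bar\gamma$.
\State Let $\mathcal A$ be the set of points of $\Gamma$ that no point of $\Gamma$ defeats.
\State If $\mathcal A\ne\emptyset$ and $\operatorname{diam}\mathcal A\le x/8$, pick $\gamma^+\in\mathcal A$. Otherwise set $\gamma^+\gets\bar\gamma+\hat v$.
\State Set $\bar\gamma$ to the point of $\frac{x}{2\sqrt d}\mathbb Z^d$ nearest to $\gamma^+$. Set $x\gets x/2$.
\EndWhile
\State Return $\hat\gamma=\bar\gamma$ and $\hat p_0=\mathrm{logistic}(\eta_{\hat\gamma})$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

For $m\ge1$, let $\Pi_m$ average a function over cells of length $\lambda_m$. Let $A^I_m$ be the standard deviation of $\Pi_mg$ under the uniform law on $I$. Both steps are governed by the roughness
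\[
\mathcal R(g)=\ell\sum_{I\in\mathcal I}\sum_{m\ge1}\lambda_m^\beta A^I_m .
\]
In the next two propositions, Assumptions~\ref{as:link} and~\ref{as:design} hold, and $\bar\gamma$ and $x$ are fixed with $\|\bar\gamma-\gamma^*\|\le x$ and $K\Delta\rho_n\le x\le12\Delta$. We choose $\epsilon$, $\Delta_0$, $K$ and $n_0$ in that order. The constants $c,C$ do not depend on the last three. All proofs are in Appendix~\ref{app:holder}.

\begin{proposition}[The contest locates the index or certifies low roughness]\label{prop:contest}
With probability at least $1-C/n$, the set $\mathcal A$ contains a point within $\sqrt d\,n^{-5}$ of $\gamma^*$, and either $\operatorname{diam}\mathcal A\le x/8$ or $\mathcal R(g)\le Cx/\sqrt K$.
\end{proposition}

\begin{proposition}[Secant error]\label{prop:secant}
With probability at least $1-C/n-C\exp(-cnx^2/\Delta^2)$,
\[
\|\bar\gamma+\hat v-\gamma^*\|\le x/8+C\big(\Delta x+x^{1+\beta}+\mathcal R(g)\big).
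\]
\end{proposition}

The algorithm thus uses the secant only when the contest has shown that its bias is small.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{as:link} and~\ref{as:design} with $\beta>0$, Algorithm~\ref{alg} satisfies $\|\hat\gamma-\gamma^*\|\le K\Delta\rho_n$ with probability at least $1-Ce^{-cK^2}-C\log n/n$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For $\beta\in(0,1]$ we have $\MM(\beta,\Delta)\ge c\Delta\rho_n$, even if $h_0$ is known to be the identity. Hence $\MM(\beta,\Delta)\asymp\Delta\rho_n$.
\end{theorem}

The main obstacle in Theorem~\ref{thm:lower} is the hard bound on the perturbation. It forces response probabilities to vanish at some point, and near that point a small shift changes them by a large factor. The construction handles this by lengthening the wavelength where responses are rare.

\subsection{Example: Rank Correlation Stays at the Floor}

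MRC maximizes the fraction of pairs with $(Y_k-Y_l)\,\theta^\top(W_k-W_l)>0$ over unit vectors $\theta=(\theta_z,\theta_s)$. It returns $\hat\gamma_{\rm MRC}=-\hat\theta_z/\hat\theta_s$.

\begin{proposition}[Inconsistency of MRC]\label{prop:mrc}
Fix $\Delta\in(0,1]$, the uniform design and $\gamma^*=0$. There is a link satisfying Assumption~\ref{as:link} for which $\Pr(\|\hat\gamma_{\rm MRC}\|\le\Delta/64)\to0$ as $n\to\infty$.
\end{proposition}

For $\Delta\le\Delta_0$, Algorithm~\ref{alg} has error of order $\Delta/\sqrt n$ on the same data.

\section{Discussion and Extension}

\subsection{No-Purchase Probabilities}
On bounded intervals the logistic function has derivative bounded above and below. Hence
\[
\sup_{w\in\mathcal W}|\mathrm{logistic}(\eta_\gamma(w))-\mathrm{logistic}(\eta_{\gamma'}(w))|\asymp\|\gamma-\gamma'\|\qquad(\gamma,\gamma'\in\B).
\]
Any estimator of the function $p_0$ can be projected onto this family, at most doubling its error. All our rates are therefore also minimax rates for $p_0$ in the supremum norm.

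\subsection{Randomized Predictors}
The rates are unchanged if $Y=h(\eta,\upsilon)$, where $\upsilon$ is independent of $W$ and $|h(t,\upsilon)-h_0(t)|\le\Delta$. This class contains ours, so the lower bounds persist. For the upper bounds, draw one value of $\upsilon$ for each very short cell of index values, as in the proof of Lemma~\ref{lem:freeze}. The sample law is then a total variation limit of mixtures of deterministic models with the same design and parameter.

\section{Conclusion}

The floor for a perturbed monotone predictor is unavoidable when the design may have gaps. A density bounded above and below removes it at a logarithmic rate. Any H\"older regularity gives a polynomial rate, and the rate is parametric exactly when the exponent exceeds $1/4$.

The lower bounds apply all the more when inside utilities must be learned. The upper bounds assume exact inclusive values, and Algorithm~\ref{alg} is an exhaustive search meant to establish the rate. We have not determined the rates with first-stage error, with growing dimension, or for $\Delta$ below the range \eqref{eq:range}.

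\begin{thebibliography}{99}\small
\bibitem[Balabdaoui et al.(2019)]{BDJ} F. Balabdaoui, C. Durot and H. Jankowski. Least squares estimation in the monotone single index model. \emph{Bernoulli}, 25:3276--3310, 2019.
\bibitem[Bickel and Ritov(1988)]{BR} P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50:381--393, 1988.
\bibitem[Boucheron et al.(2005)]{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.
\bibitem[Han(1987)]{Han} A. Han. Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. \emph{Journal of Econometrics}, 35:303--316, 1987.
\bibitem[Holzmann and Meister(2024)]{HM} H. Holzmann and A. Meister. Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494, 2024.
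\bibitem[Hristache et al.(2001)]{HJS} M. Hristache, A. Juditsky and V. Spokoiny. Direct estimation of the index coefficient in a single-index model. \emph{Annals of Statistics}, 29:595--623, 2001.
\bibitem[Li and Duan(1989)]{LD} K.-C. Li and N. Duan. Regression analysis under link violation. \emph{Annals of Statistics}, 17:1009--1052, 1989.
\bibitem[Massart(2000)]{Massart} P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. \emph{Annals of Probability}, 28:863--884, 2000.
\bibitem[Neykov et al.(2021)]{NBW} M. Neykov, S. Balakrishnan and L. Wasserman. Minimax optimal conditional independence testing. \emph{Annals of Statistics}, 49:2151--2177, 2021.
\bibitem[Powell et al.(1989)]{PSS} J. Powell, J. Stock and T. Stoker. Semiparametric estimation of index coefficients. \emph{Econometrica}, 57:1403--1430, 1989.
\bibitem[Ritov and Bickel(1990)]{RB} Y. Ritov and P. Bickel. Achieving information bounds in non and semiparametric models. \emph{Annals of Statistics}, 18:925--938, 1990.
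\bibitem[Robins and Ritov(1997)]{RR} J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16:285--319, 1997.
\bibitem[Robins et al.(2009)]{RTLV} J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321, 2009.
\bibitem[Shah and Peters(2020)]{SP} R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics}, 48:1514--1538, 2020.
\bibitem[Shen et al.(2020)]{SGWH} Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. \emph{Annals of Statistics}, 48:3589--3618, 2020.
\bibitem[Sherman(1993)]{Sherman} R. Sherman. The limiting distribution of the maximum rank correlation estimator. \emph{Econometrica}, 61:123--137, 1993.
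\bibitem[Xiong et al.(2026)]{XTW} J. Xiong, K. Talluri and H. Wang. Calibrating an imperfect auxiliary predictor for unobserved no-purchase choice. arXiv:2602.11505, 2026.
\end{thebibliography}

\appendix

\section{Standard Tools}

Besides the inequalities of Hoeffding and Bernstein, we use three facts.

\paragraph{Relative deviations.} For a class of sets of bounded VC dimension and an i.i.d.\ sample of size $\asymp n$, with probability at least $1-1/n$ every set $E$ in the class satisfies
\begin{equation}\label{eq:vc}
P_n(E)\le2P(E)+C\log n/n,\qquad P(E)\le2P_n(E)+C\log n/n .
\end{equation}
See \citet[Theorem~5.1]{BBL}. We apply this to intersections of boundedly many half-spaces with one of finitely many fixed sets.

\paragraph{Talagrand's inequality.} Let $X_i$ be independent centered vectors in a separable Hilbert space. Suppose that $\|X_i\|\le b$ and that $\sum_i\E\langle X_i,\phi\rangle^2\le\sigma^2$ for all unit $\phi$. Then, with probability at least $1-e^{-y}$,
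\begin{equation}\label{eq:tal}
\Big\|\sum_iX_i\Big\|\le2\,\E\Big\|\sum_iX_i\Big\|+C\sigma\sqrt y+Cby .
\end{equation}
See \citet[Theorem~4]{Massart}.

\paragraph{Le Cam's method.} Consider one mixture of sample laws from our class with $\gamma^*=0$, and another with $\|\gamma^*\|\ge r$. If their total variation distance is below $1/2$, then $\MM\ge r/2$. Indeed, otherwise the event $\{\|\hat\gamma\|<r/2\}$ would have probability at least $3/4$ under the first and at most $1/4$ under the second.

\section{Proofs for Section~\ref{sec:key}}\label{app:key}

Let $f^*(z,t)$ be the Lebesgue density of $(Z,\eta)$. On $\B\times[-2,2]$ it is a constant multiple of $f(z,\gamma^{*\top}z-t)$. Under Assumption~\ref{as:design} it is therefore $\beta$-H\"older and of order one there.

\subsection{Proof of Lemma~\ref{lem:pilot}}
Assumption~\ref{as:link} gives $h(t)>h(t')$ whenever $t>t'+2\Delta$. So $\gamma^*$ satisfies \eqref{eq:pilot}. By \eqref{eq:vc} and \eqref{eq:range}, with probability $1-C/n$ the first half of the sample meets every set $\{\nu^\top Z\ge1/2,\ \eta\in I\}$ with $\|\nu\|=1$ and $I\subseteq[-2,2]$ an interval of length $\Delta$.

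Write $\tilde\gamma-\gamma^*=x\nu$ with $x\ge0$ and $\|\nu\|=1$. Take $k$ with $\nu^\top Z_k\ge1/2$ and $\eta_k\in[0,\Delta]$, and $l$ with $\nu^\top Z_l\le-1/2$ and $\eta_l\in(3\Delta,4\Delta]$. Then $Y_k<Y_l$, and \eqref{eq:pilot} gives $x-4\Delta\le2\Delta$.

If $Y_k\le h(t)$ then $\eta_k\le t+2\Delta$. Hence $g(t)\le t+8\Delta$. If $|t|\le3/2$, some $k$ has $\eta_k\in[t-3\Delta,t-2\Delta)$. Then $Y_k<h(t)$, so $g(t)\ge t-9\Delta$. \qed

\subsection{Proof of Lemma~\ref{lem:freeze}}
Let $(\upsilon_j)_{j\in\mathbb Z}$ be independent and uniform on $(0,1)$. For $\delta>0$ put
\[
J_0(t)=\One\{\upsilon_{\lfloor t/\delta\rfloor}<P(J=1\mid\eta_\gamma=t)\}.
\]
Given $J_0$, generate each observation as follows. Draw $t$ from the law of $\eta_\gamma$ under $P$, set $J=J_0(t)$, and draw $W$ from $P(\,\cdot\mid\eta_\gamma=t,J)$. By Bayes' rule this is the stated model.

If the $n$ values of $t$ fall in distinct cells of length $\delta$, averaging over the $\upsilon_j$ makes the labels independent, with the same conditional laws as under $P$. Since $t$ has a density, the probability of this event tends to one as $\delta\to0$. \qed

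\section{Proofs for Section~\ref{sec:rough}}\label{app:rough}

\subsection{Proof of Proposition~\ref{prop:comb}}\label{app:comb}
Let $W$ be uniform on $\{w\in\mathcal W:\operatorname{dist}(s,D\mathbb Z)\le D/4\}$, and let $h$ round to the nearest multiple of $D$. If $\|\gamma^*\|\le\Delta/32<D/16$, then $Y=h(-S)$, which does not depend on $\gamma^*$.

With exponents one, the design conditions of \citet{XTW} are as follows. For an independent copy $W'$, some $\tau>0$, all unit vectors $v\in\R^{d+1}$ and $\nu\in\R^d$, and all $y\in(0,1]$:
\begin{enumerate}
\item[(i)] $\Pr(|v^\top(W-W')|\ge\tau)\ge c$;
\item[(ii)] $\Pr(|\eta-\eta'|\le y)\ge cy$;
\item[(iii)] $\Pr(|v^\top(W-W')|\le y)\le Cy$;
\item[(iv)] the events $\{\nu^\top(Z-Z')\le-\tau\}$ and $\{0<\eta-\eta'\le y\}$ have joint probability at least $c$ times the product of their probabilities.
\end{enumerate}
A bounded density on $\mathcal W$ gives (iii), and (iii) gives (i) for a small $\tau\le1$. In our example $f^*\ge c$ on $\B\times H$, where $H=\{t\in[-2,2]:\operatorname{dist}(t,D\mathbb Z)\le D/8\}$ has measure one. Split $[-2,2]$ into at most $5/y$ intervals of length at most $y$. By Cauchy--Schwarz, the set $\{(t,t')\in H^2:0<t-t'\le y\}$ has area at least $y/10$. So the joint probability in (iv) is at least $cy$. This gives (ii) and, together with (iii), also (iv).

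The same argument applies under Assumption~\ref{as:design}, with $H=[-2,2]$. \qed

\subsection{Proof of Theorem~\ref{thm:zero}}

\textbf{Step 1: Upper bound.}
Let $G(t)$ be the Lebesgue measure of $\{y\in[-4,t]:g(y)>0\}$. By Lemma~\ref{lem:pilot}, $G(-8\Delta)=0$ and $G(10\Delta)\ge\Delta$. For $\|\gamma-\gamma^*\|\le12\Delta$ and $|t|\le1$,
\[
\E T_n(\gamma,\nu,t)\asymp\int_{z\in\B:\ \nu^\top z\ge1/2}G\big(t+(\gamma^*-\gamma)^\top z\big)\,dz .
\]
Work on the event \eqref{eq:vc}. Then $\gamma^*$ satisfies \eqref{eq:balance} for a large constant $K$, so $\hat\gamma$ exists. Suppose that $\gamma^*-\hat\gamma=x\nu$ with $\|\nu\|=1$ and $0<x\le12\Delta$. Applying \eqref{eq:balance} to this $\nu$ gives
\[
G(t+x/2)\le C\big(G(t-x/2)+\log n/n\big)\qquad(|t|\le1).
\]
Iterate $k=\lceil18\Delta/x\rceil\le30\Delta/x$ times, starting from $G(-8\Delta)=0$. We obtain $\Delta\le(2C)^k\log n/n$. By \eqref{eq:range}, $(2C)^k\ge\sqrt n$, and so $x\le C\Delta/\log n$.

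\textbf{Step 2: Lower bound.}
Let $\gamma=\theta De_1$ and $\tau=\{\eta_\gamma(w)/D\}$. Let $P_\theta$ be the rounding law along $\gamma$ with uniform design and
\[
P_\theta(J=1\mid w)=\begin{cases}0,&\tau<1/4,\\ \mathrm{logistic}\big(8(\tau-\theta z_1-\tfrac12)\log n\big),&1/4\le\tau\le3/4,\\ 1,&\tau>3/4.\end{cases}
\]
Take $\theta=c_0/\log n$ with $c_0=(\log L)/16$. We have $\eta_0/D=\eta_\gamma/D-\theta z_1$, and near a multiple of $D$ both $P_\theta$ and $P_0$ round to that multiple. So their conditional laws of $Y$ agree unless $\tau$ is within $\theta$ of $1/4$ or $3/4$. There they differ by at most $Cn^{-2}$. Hence $P_\theta^{\otimes n}$ and $P_0^{\otimes n}$ are within $C/n$ in total variation.

For fixed $\eta_\gamma$, each positive probability $P_\theta(J=j\mid w)$ varies with $z$ by a factor of at most $e^{16c_0}=L$. The designs given by Lemma~\ref{lem:freeze} therefore take values in $[1/L,L]$. For $P_0$ they are uniform. Le Cam's method gives $\MM\ge\theta D/2$. \qed

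\section{Proofs for Section~\ref{sec:holder}}\label{app:holder}

For the upper bound we extend the sample to an infinite i.i.d.\ sequence, so that every square and window contains enough observations. Observations selected from disjoint sets are then independent, with the corresponding conditional laws. The squares used below have probability at least $c\epsilon\ell$, and the windows have probability at least $cx$, with $c$ independent of $\epsilon$. Also $nx\ge K\log n$. By \eqref{eq:vc}, for small $\epsilon$ and large $K$, the extension is unused with probability $1-C/n$.

Since $M\le C\log n$ and $\sqrt{\omega_m}\ge1$ is $1$-Lipschitz in $m$, the weights satisfy
\begin{equation}\label{eq:weights}
\sum_{m\le M}\frac1{\omega_m}\le C,\qquad\sum_{m\le M}c_m\le C\ell^{2\beta},\qquad
\sqrt{c_m}\,2^{m-j}\le\sqrt{c_j}\,\frac{1+j-m}{2^{(1-\beta)(j-m)}}\quad(m\le j\le M).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:contest}}

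Let $\gamma^\circ$ be a point of $n^{-5}\mathbb Z^d$ nearest to $\gamma^*$. It belongs to $\Gamma$. With probability at least $1-Cn^{-4}/\lambda_M\ge1-Cn^{-2}$, the indices $\eta_{\gamma^\circ}$ and $\eta$ lie in the same cell of length $\lambda_M$ for every observation of the actual sample. On this event we may replace $\gamma^\circ$ by $\gamma^*$ in $Q$.

Fix $\gamma\in\Gamma$ with $\|\gamma-\gamma^\circ\|\ge x/16$. Write $\gamma-\gamma^*=a\nu$, where $\|\nu\|=1$ and $x/17\le a\le3x$. In Steps 1 and 2 the constants do not depend on $\epsilon$.

\textbf{Step 1: The design on a square.}
Put $u=\eta$ and $u'=\eta_\gamma=u+a\nu^\top Z$. The density $q$ of $(\nu^\top Z,\eta)$ is $\beta$-H\"older and of order one on $[-1/2,1/2]\times[-1,1]$, as one sees by rescaling the sections of $\B$. So a square has probability of order $\ell^2/a$.

Fix $I\in\mathcal I$. Given the square, $(u,u')$ has density $k(u'-u,u)$ relative to the uniform law on $I^2$, where $k(y,u)$ is proportional to $q(y/a,u)$. For $|y|\le\ell$ and $u\in I$ we have $|y/a|\le17\epsilon$. Hence $|k-1|\le C\epsilon^\beta$, and $k$ is $\beta$-H\"older in $u$ with constant $C$. For an interval $b\subseteq I$ let $k_b(u)=|b|^{-1}\int_{b-u}k(y,u)\,dy$. Then
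\begin{equation}\label{eq:kb}
|k_b-1|\le C\epsilon^\beta,\qquad|k_b(u_1)-k_b(u_2)|\le C|u_1-u_2|^\beta+C\epsilon^\beta|u_1-u_2|/|b| .
\end{equation}
The last term arises because shifting the range of integration exchanges two sets of equal length, at most $|u_1-u_2|$, on which $|k-1|\le C\epsilon^\beta$.

\textbf{Step 2: Expectations.}
Let $\Pi_0$ denote the mean over $I$, and let $\|\cdot\|_I$ be the $L^2$ norm under the uniform law on $I$. Subtract a constant from $g$ so that $\Pi_0g=0$. Then $|g|\le C\Delta$ on $I$, and $A_m:=A^I_m=\|\Pi_mg\|_I$. For $|b|\ge\lambda_m$, the martingale expansion of $g$ gives
\[
\Pi_m(gk_b)-\Pi_mg=(\Pi_mg)(\Pi_mk_b-1)+\sum_{j>m}\Pi_m\big[(\Pi_jg-\Pi_{j-1}g)(k_b-\Pi_{j-1}k_b)\big].
\]
By \eqref{eq:kb}, the norm of this function is at most
\[
E_m:=C\sum_{j\ge m}A_j\big(\lambda_j^\beta+\epsilon^\beta2^{m-j}\big).
\]
Taking its mean shows that $|\Pi_0(gk_b)|\le E_m$ as well.

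Let $\mu_m^*$ and $\mu_m^\gamma$ be the expectations of $\hat\mu^I_m$ in $Q(\gamma^*,\gamma)$ and $Q(\gamma,\gamma^*)$, viewed as step functions on $I$. Then
\[
\mu_m^*=\Pi_m(gk_I)-\Pi_0(gk_I)\,\Pi_mk_I,\qquad\mu_m^\gamma(b)=\Pi_0(gk_b)-\Pi_0(gk_I)\,\Pi_0k_b .
\]
Since $k\le2$ for small $\epsilon$,
\begin{equation}\label{eq:means}
\|\mu_m^*-\Pi_mg\|_I\le3E_m,\qquad\|\mu_m^\gamma\|_I\le3E_m .
\end{equation}

For a sequence write $|A|^2=\sum_{m\le M}c_mA_m^2$. Cauchy--Schwarz, \eqref{eq:weights} and $A_j\le C\Delta$ give
\begin{equation}\label{eq:cs}
\sum_{j\ge1}\lambda_j^\beta A_j\le C\big(|A|+\Delta\lambda_M^\beta\big).
\end{equation}
We claim that $|E|\le C\epsilon^\beta(|A|+\Delta\lambda_M^\beta)$. For the terms $A_j\lambda_j^\beta$, use \eqref{eq:cs} and $\sum c_m\le C\epsilon^{2\beta}$. For the terms $\epsilon^\beta2^{m-j}A_j$, use the last inequality in \eqref{eq:weights} and Young's convolution inequality. The indices $j>M$ are covered by adding $C\Delta$ to $A_M$, whose weight is $c_M=\lambda_M^{2\beta}$. This proves the claim.

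Fix $\epsilon$ so that $3|E|\le(|A|+\Delta\lambda_M^\beta)/10$, and let $\mathcal E^2=\ell\sum_I|A^I|^2$. On each square $\hat\mu^I$ and $\check\mu^I$ are independent, so $\E Q=\ell\sum_I\sum_mc_m\|\mu_m\|_I^2$. By \eqref{eq:means} and Minkowski's inequality,
\begin{equation}\label{eq:EQ}
\sqrt{\E Q(\gamma^*,\gamma)}\ge0.9\,\mathcal E-C\Delta\lambda_M^\beta,\qquad
\sqrt{\E Q(\gamma,\gamma^*)}\le0.1\,\mathcal E+C\Delta\lambda_M^\beta .
\end{equation}
Summing \eqref{eq:cs} over $I$ also gives
\begin{equation}\label{eq:RE}
\mathcal R(g)\le C(\mathcal E+\Delta\lambda_M^\beta).
\end{equation}

\textbf{Step 3: Concentration.}
Put
\[
V=\sum_{m\le M}\frac{c_m^2}{\lambda_m},\qquad\zeta=\frac{\sqrt{V\log n}}{n}+\frac{\ell^{2\beta}\log n}{n}+\lambda_M^{2\beta}.
\]
We show that each of the two statistics satisfies
\begin{equation}\label{eq:conc}
|Q-\E Q|\le\tfrac12\E Q+C\Delta^2\zeta .
\end{equation}
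This bound and the intermediate bounds below each fail with probability at most $Cn^{-5d-1}$.

Split $\mathcal I$ into two families of disjoint intervals. It suffices to treat the sum over one family. Regard $\hat\mu=(\hat\mu_m)_{m\le M}$ as an array of step functions on $\R$, with inner product $\langle\phi,\phi'\rangle=\sum_mc_m\int\phi_m\phi_m'$. Then $Q=\langle\hat\mu,\check\mu\rangle$, where the two arrays are independent and identically distributed, with mean $\mu$. Thus
\[
Q-\|\mu\|^2=\langle\mu,\hat\mu-\mu\rangle+\langle\mu,\check\mu-\mu\rangle+\langle\hat\mu-\mu,\check\mu-\mu\rangle .
\]
For an array $\phi$ let $H_\phi=\sum_mc_m\phi_m$. Then $\langle\phi,\hat\mu\rangle=(\ell/N)\sum_i\delta_iH_\phi(u_i)$. Here $i$ runs over the independent pairs used in $\hat\mu$, $\delta_i$ is the difference of their responses, and $u_i$ is the index value that is binned. We have $|\delta_i|\le C\Delta$ and $N/\ell\asymp n$, and the densities of the $u_i$ sum to at most $Cn$. For fixed $\phi$, Bernstein's inequality gives
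\begin{equation}\label{eq:bern}
|\langle\phi,\hat\mu-\mu\rangle|\le C\Delta\Big(\|H_\phi\|_2\sqrt{\log n/n}+\|H_\phi\|_\infty\log n/n\Big),
\end{equation}
and likewise for $\check\mu$.

By \eqref{eq:weights}, $\|H_\mu\|_2\le C\ell^\beta\|\mu\|$ and $\|H_\mu\|_\infty\le C\Delta\ell^{2\beta}$. So the two linear terms together are at most $\frac12\|\mu\|^2+C\Delta^2\ell^{2\beta}\log n/n$ in absolute value.

For the third term, condition on $\phi=\hat\mu-\mu$. Let $G$ be the integral kernel of $\sum_mc_m\Pi_m$, so that $H_{\hat\mu}=(\ell/N)\sum_i\delta_iG(u_i,\cdot)$. The operator has norm at most $C\ell^{2\beta}$, and
\[
\|G(u,\cdot)\|_2^2=\sum_{m,j}\frac{c_m}{\sqrt{\lambda_m}}\frac{c_j}{\sqrt{\lambda_j}}\,2^{-|m-j|/2}\le CV .
\]
Hence $\E\|H_\phi\|_2^2\le C\Delta^2V/n$. Apply \eqref{eq:tal} with $\sigma=C\Delta\ell^{2\beta}/\sqrt n$ and $b=C\Delta\sqrt V/n$ to get
\[
\|H_\phi\|_2\le C\Delta\big(\sqrt{V/n}+\ell^{2\beta}\sqrt{\log n/n}\big).
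\]
Next, every cell of length $\lambda_m$ contains at most $C(n\lambda_m+\log n)$ of the $u_i$. If $\lambda_m\le n^{-3/2}$, it contains at most $C$ of them. Indeed, such a cell contains $j$ or more with probability at most $(Cn^{-1/2})^j$, and there are at most $Cn^2$ cells in all. As $\beta\le1/3$, it follows that
\[
\|H_\phi\|_\infty\le C\Delta\Big(\ell^{2\beta}+\frac{n^{3(1-2\beta)/2}\log^2n+\lambda_M^{2\beta-1}}{n}\Big)\le C\Delta\Big(\ell^{2\beta}+\frac{\lambda_M^{2\beta-1}}n\Big).
\]
Since $\lambda_M\asymp\log n/n^2$, inequality \eqref{eq:bern} bounds the third term by $C\Delta^2\zeta$. This proves \eqref{eq:conc}.

\textbf{Step 4: Size of the noise.}
We claim that $\Delta^2\zeta\le Cx^2/K^2$. This holds whenever $\zeta\le C\rho_n^2$.
\begin{itemize}
\item If $\beta<1/4$, then $V\le C\lambda_M^{4\beta-1}$, so $\zeta\le C\lambda_M^{2\beta}\le C\rho_n^2$.
\item If $\beta=1/4$, then $V\le C\log^3n$, so $\zeta\le C\log^2n/n=C\rho_n^2$.
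\item If $\beta>1/4$, then $V\le C\ell^{4\beta-1}$, so $\zeta\le C(1+x^{2\beta-1/2}\log n)/n$. For large $n$ this is at most $C/n$ when $x\le n^{-1/4}$, and at most $x^2/K^2$ otherwise.
\end{itemize}

\textbf{Step 5: Conclusion.}
Take a union bound over $\Gamma$, which has at most $Cn^{5d}$ points. By \eqref{eq:EQ}, \eqref{eq:conc} and Step~4, with probability $1-C/n$,
\[
Q(\gamma^\circ,\gamma)-Q(\gamma,\gamma^\circ)\ge\mathcal E^2/6-Cx^2/K^2\qquad\text{for all }\gamma\in\Gamma\text{ with }\|\gamma-\gamma^\circ\|\ge x/16 .
\]
For large $K$, no point defeats $\gamma^\circ$. If $\operatorname{diam}\mathcal A>x/8$, some $\gamma\in\mathcal A$ is at distance at least $x/16$ from $\gamma^\circ$. It is not defeated by $\gamma^\circ$, so $\mathcal E^2\le Cx^2/K$. Step~4 gives $\Delta\lambda_M^\beta\le Cx/K$, and \eqref{eq:RE} finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:secant}}

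Let $v=\gamma^*-\bar\gamma$ and $e(t)=g(t)-t$, so that $|e|\le9\Delta$ on $[-1,1]$. The residual equals $v^\top Z+e(\eta)$. For $\mathbf z=(z_0,\dots,z_d)\in\prod_jO_j$, the affine interpolant of values $r_j$ at $z_j$ has gradient $\sum_j\kappa_j(\mathbf z)r_j$, where
\begin{equation}\label{eq:interp}
\|\kappa_j\|\le C,\qquad\sum_j\kappa_j=0,\qquad\sum_j\kappa_jz_j^\top=I_d .
\end{equation}
Each gradient used in $\hat v$ thus equals $v+\sum_j\kappa_je(\eta_j)$.

\textbf{Step 1: Fluctuation.}
For a fixed $t_0\in[0,x)$, the windows at $t=-1/2+t_0+kx$, $0\le k<1/x$, are disjoint. The average of their gradients is an average of at least $\epsilon n$ independent vectors of norm at most $C\Delta$. Its coordinates are sub-Gaussian with variance proxy $C\Delta^2/n$. By Jensen's inequality the same holds for $\hat v$, which is the mean of these averages over $t_0$. Hence $\Pr(\|\hat v-\E\hat v\|>x/8)\le C\exp(-cnx^2/\Delta^2)$.

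\textbf{Step 2: A kernel for the bias.}
Write an observation from window $j$ at position $t$ as $\eta_j=t+xy_j+v^\top z_j$, with $y_j\in[0,1)$. The vector $(\mathbf z,\mathbf y)$ has density
\[
p_t(\mathbf z,\mathbf y)\propto\prod_{j=0}^df^*(z_j,\,t+xy_j+v^\top z_j)\qquad\text{on }\prod_jO_j\times[0,1)^{d+1}.
\]
This density is bounded and $\beta$-H\"older in $t$, with constant $C$. In the $j$th term substitute $\tau=t+xy_j+v^\top z_j$. We get $\E\hat v-v=\int e(\tau)\Phi(\tau)\,d\tau$, where
\[
\Phi(\tau)=\sum_j\int\kappa_j(\mathbf z)\,\Big[p_t(\mathbf z,\mathbf y)\One\{|t|\le1/2\}\Big]_{t=\tau-xy_j-v^\top z_j}\,d\mathbf z\,d\mathbf y .
\]
The function $\Phi$ is bounded by $C$ and vanishes for $|\tau|>1/2+2x$. It is $\beta$-H\"older with constant $C$ on $\mathcal J=[-1/2+2x,\,1/2-2x]$.

\textbf{Step 3: Cancellation.}
For $a\in\mathcal J$,
\[
\int_a^\infty\Phi=\int_{-1/2}^{1/2}\E_{p_t}\sum_j\kappa_j\One\{t+xy_j+v^\top z_j\ge a\}\,dt .
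\]
Since $\sum_j\kappa_j=0$, only $|t-a|\le2x$ contributes. For such $t$, the density $p_t$ is within $Cx^\beta$ of the density $\bar p\propto\prod_jf^*(z_j,a)$. Under $\bar p$ the $y_j$ are uniform and independent of $\mathbf z$. With $\bar p$ in place of $p_t$, the integral equals $\E_{\bar p}\sum_j\kappa_j(2x+xy_j+v^\top z_j)$, which is $v$ by \eqref{eq:interp}. Therefore
\begin{equation}\label{eq:cancel}
\Big\|\int_a^\infty\Phi-v\Big\|\le Cx^{1+\beta}\qquad(a\in\mathcal J).
\end{equation}

\textbf{Step 4: Bounding the bias.}
The part of $\int e\Phi$ outside $\mathcal J$ is at most $C\Delta x$ in norm. Up to an endpoint, $\mathcal J$ is a union of cells of length $\lambda_1$. Write $A^I_m(e)$ for the analogue of $A_m^I$ with $e$ in place of $g$. The jump of $\Pi_1e$ at the midpoint of $I$ has size $2A_1^I(e)$. Summation by parts and \eqref{eq:cancel} give
\[
\Big\|\int_{\mathcal J}(\Pi_1e)\Phi\Big\|\le Cx^{1+\beta}\Big(\Delta+\sum_IA^I_1(e)\Big)\le C\big(\Delta x+\mathcal R(e)\big).
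\]
For the finer scales,
\[
\Big\|\int_{\mathcal J}(e-\Pi_1e)\Phi\Big\|\le\sum_{m\ge2}\int_{\mathcal J}|\Pi_me-\Pi_{m-1}e|\,\|\Phi-\Pi_{m-1}\Phi\|\le C\mathcal R(e).
\]
Finally $A_m^I(e)\le A_m^I+\ell$, so $\mathcal R(e)\le\mathcal R(g)+Cx^{1+\beta}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Suppose that $\|\bar\gamma-\gamma^*\|\le x$ and that the events of both propositions hold. For small $\Delta_0$ and large $K$, either branch gives $\|\gamma^+-\gamma^*\|\le x/4$. Rounding adds at most $x/4$, so the same condition holds in the next round.

The first center is fixed given the first half of the sample. In each later round the center lies on a lattice of mesh $x/\sqrt d$, which has at most $C$ points within $x$ of $\gamma^*$. Take a union bound over these centers and over the $O(\log n)$ dyadic radii $x\ge K\Delta\rho_n\ge K\Delta/\sqrt n$. The total failure probability is at most $Ce^{-cK^2}+C\log n/n$. \qed

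\subsection{Proof of Theorem~\ref{thm:lower}}

Notation introduced in this subsection is local to it.

\paragraph{The case $\beta>1/4$.}
Let $P_\gamma$ be the rounding law along $\gamma$ with uniform design and $P_\gamma(J=1\mid w)=\sin^2(\frac\pi2\{\eta_\gamma/D\})$. Then
\[
P_\gamma(Y=jD\mid w)^{1/2}=\cos\big(\tfrac\pi2\min(|\eta_\gamma/D-j|,1)\big).
\]
So the squared Hellinger distance between $P_\gamma$ and $P_0$ is at most $C\|\gamma\|^2/D^2$. Take $\|\gamma\|=cD/\sqrt n$, and apply Lemma~\ref{lem:freeze} and Le Cam's method.

\paragraph{The case $0<\beta\le1/4$.}
Put $\kappa=\beta^2/1000$, $\iota=n^{-\kappa}$ and $q=\lceil2/\kappa\rceil$. We will choose small constants $c_1\le\kappa$ and $c_2\le1$. The constants $C$ do not depend on them.

\textbf{Step 1: Random oscillations.}
Choose scales and amplitudes as follows, with $1\le m\le M$:
\[
\begin{array}{lllll}
\beta<1/4:&M=1,&\lambda_1=c_1\log n/n^2,&a_1=1/10,&\theta_n=c_2\lambda_1^\beta;\\[2pt]
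\beta=1/4:&M=\lfloor c_1\log n\rfloor,&\lambda_m=2^m/n^2,&a_m=2^{-m/4}/40,&\theta_n=c_2M/\sqrt n .
\end{array}
\]
In both cases $\theta_n$ has the order of $\rho_n$. Let $\varphi(y)=\cos(\pi y/2)\One\{|y|\le1\}$, so that $\sum_{j\in\mathbb Z}\varphi(y-j)^2=1$. With independent uniform signs $\sigma_{mj}$, define
\[
R_m(y)=\sum_j\sigma_{mj}\varphi(y/\lambda_m-j),\qquad A=\sum_ma_mR_m,\qquad B=\sum_m\frac{R_m}{Ma_m}.
\]
Then $\E[A(y)B(y)]=1$, $|A|\le1/4$ and $|B|\le Cn^\kappa$. Moreover,
\begin{equation}\label{eq:AB}
\theta_n|B(y)-B(y')|\le Cc_2|y-y'|^\beta,\qquad n^2\int\operatorname{Cov}(A(y),A(y'))^2\,dy'\le Cc_1\log n .
\end{equation}
For the first bound, use $\theta_n/(Ma_m)\le Cc_2\lambda_m^\beta$ and $\sum_m\lambda_m^\beta\min(1,r/\lambda_m)\le Cr^\beta$. For the second, the covariance is at most $\sum_ma_m^2\One\{|y-y'|\le2\lambda_m\}$. This sum is at most a constant times its first nonzero term. The integral is therefore at most $C\sum_ma_m^4\lambda_m$.

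\textbf{Step 2: The null law and the alternatives.}
Let
\[
\vartheta(\tau)=\big((\tau-\tfrac14)(\tfrac34-\tau)\big)_+,\qquad F(\tau)=\int_0^\tau\vartheta^{q-1}\Big/\int_0^1\vartheta^{q-1}.
\]
Then $F(1-F)\asymp\vartheta^q$, $|F'|\le C\vartheta^{q-1}$ and $|F''|\le C\vartheta^{q-2}$. Let $P_0$ be the rounding law along $0$ with uniform design and probability $F(\{\eta_0/D\})$ of rounding up.

Draw $\theta$ uniformly from $[\theta_n/2,\theta_n]$, independently of the signs. Put $\gamma=\theta De_1$, $t=\eta_\gamma(w)$ and $\tau=\{t/D\}$. Below, $\vartheta$ and $F$ are evaluated at $\tau$ unless another argument is shown. Since $F$ is constant near $0$ and near $1$, the law $P_0$ is also a rounding law along $\gamma$, with
\[
P_0(J=1\mid w)=F_0:=F(\tau-\theta z_1).
\]
Let $\bar F(\tau)$ be the average of $F(\tau-\theta z_1)$ over $z\in\B$. Define
\[
\alpha=F(1-F)\One\{\vartheta\ge\iota\},\qquad\chi=\min\{1,(\vartheta/\iota-1)_+\},\qquad\xi=\chi\,(F_0-\bar F)/\alpha,
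\]
with $\xi=0$ where $\vartheta<\iota$. Define also the time change
\[
\Theta(t)=\int_0^t\max\big(\vartheta(\{y/D\}),\iota\big)^{1/\beta}\,dy .
\]
From now on $A$ and $B$ are evaluated at $\Theta(t)$. The alternative $P_{\theta,\sigma}$ is the rounding law along $\gamma$ with
\[
f=1+\xi B,\qquad P_{\theta,\sigma}(J=1\mid w)=\bar F+\alpha A .
\]
The probability on the right depends on $w$ only through $t$.

\textbf{Step 3: The alternatives are admissible.}
We have $\theta_n=o(\iota)$. Where $\vartheta\ge\iota$, the bounds on $F$ give
\[
|F_0-F|+|\bar F-F|\le C\theta_n\vartheta^{q-1}=o(\alpha),\qquad|\xi|\le C\theta_n/\vartheta .
\]
They also show that $\xi$ is Lipschitz on $\mathcal W$ with constant $C\theta_n/(D\iota^2)$. In particular $\bar F+\alpha A\in[0,1]$ and $\|f-1\|_\infty\le C\theta_nn^{2\kappa}=o(1)$.

If $\vartheta>0$, then $t$ is at distance at least $D/4$ from $D\mathbb Z$, which contains $\pm3$. So the level set $\{w\in\mathcal W:\eta_\gamma(w)=t\}$ is empty or projects onto all of $\B$. The function $\xi$ integrates to zero over it. Thus $f$ is a density.

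For the H\"older condition, let $r=\|w-w'\|$ and $t'=\eta_\gamma(w')$. Then
\[
|f(w)-f(w')|\le\|B\|_\infty|\xi(w)-\xi(w')|+|\xi(w)|\,|B(\Theta(t))-B(\Theta(t'))| .
\]
The first term is at most
\[
C\theta_nn^{2\kappa}\min\{1,r/(D\iota)\}\le C\theta_nn^{3\kappa}D^{-\beta}r^\beta=o(1)\,r^\beta,
\]
because $D\ge n^{-1/2}$ and $\theta_n\le n^{-2\beta}\log n$. The second term obeys the same bound if $r\ge D\iota$. Suppose instead that $r<D\iota$ and $\xi(w)\ne0$. Then $\Theta'\le(2\vartheta(\tau))^{1/\beta}$ between $t$ and $t'$. By \eqref{eq:AB}, the second term is at most $Cc_2\vartheta^{-1}(\vartheta^{1/\beta}r)^\beta=Cc_2r^\beta$. For small $c_2$, Assumption~\ref{as:design} holds.

By Lemma~\ref{lem:freeze} and Le Cam's method, it remains to show that $\E P_{\theta,\sigma}^{\otimes n}$ is within $o(1)$ of $P_0^{\otimes n}$ in total variation. This will give $\MM\ge\theta_nD/4$.

\textbf{Step 4: The likelihood ratio.}
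Replace the probability $\bar F+\alpha A$ by $F_0+\alpha(A-\xi)$, which also lies in $[0,1]$. The change has size
\[
(1-\chi)|F_0-\bar F|\le C\theta_n\iota^{q-1}\le Cn^{-2},
\]
so it moves the sample law by at most $C/n$. Let $T=\alpha(J-F_0)/(F_0(1-F_0))$, with $T=0$ where $\alpha=0$. Relative to $P_0$, the modified law has density
\[
(1+\xi B)\big(1+T(A-\xi)\big)=1+H,\qquad H=TA+G,\qquad G=\xi B+T\xi(AB-1)-T\xi^2B .
\]
We use the following properties.
\begin{enumerate}
\item[(a)] $|T|\le C$, $|H|\le C$ and $|G|\le C\theta_nn^{2\kappa}\le n^{-\beta}$.
\item[(b)] $\E_{P_0}[T^2\mid w]\le C\vartheta^q\le C\Theta'(t)$, because $q\ge1/\beta$.
\item[(c)] Given $\theta$, both $TA$ and $G$ have mean zero over the signs at every point.
\item[(d)] Let $\Lambda=n^{-2+\beta/100}\ge2\lambda_M\iota^{-1/\beta}$. Points whose values of $t$ differ by at least $\Lambda$ involve disjoint sets of signs.
\end{enumerate}
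Let $H'=T'A'+G'$ be built from an independent copy of $(\theta,\sigma)$, and put $X=n\int HH'\,dP_0$. The $\chi^2$ divergence of the modified mixture from $P_0^{\otimes n}$ is
\begin{equation}\label{eq:chi}
\E(1+X/n)^n-1\le\E e^X-1\le\big(\E X^2\big)^{1/2}\big(\E e^{2|X|}\big)^{1/2}.
\end{equation}

\textbf{Step 5: The second moment.}
For two points $w,\tilde w$, let $\varpi$ be the probability over $\theta$ that $|\theta D(z_1-\tilde z_1)-(s-\tilde s)|<\Lambda$. By (a), (c) and (d), the covariance of $H$ at observations with these covariates is at most $C\varpi$ in absolute value. Since $\theta_nD\ge1/n$,
\[
\varpi\le\Big(\frac{4n\Lambda}{|z_1-\tilde z_1|}\Big)^{1/2},\qquad\int\varpi\,d\tilde s\le2\Lambda .
\]
Therefore $\E X^2\le Cn^2\iint\varpi^2\,dw\,d\tilde w\le Cn^2\Lambda(n\Lambda)^{1/2}\le n^{-2/5}$.

\textbf{Step 6: The exponential moment.}
Condition on $\theta$ and $\theta'$. Write $X=X_1+X_2+X_3$, where
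\[
X_1=n\int TA\,T'A'\,dP_0,\qquad X_2=n\int GH'\,dP_0,\qquad X_3=n\int TA\,G'\,dP_0 .
\]
For $X_2$, condition also on $\sigma'$, and split the range of $t$ into $O(1/\Lambda)$ cells of length $\Lambda$. Each contributes a centered term of size at most $Cn^{1-\beta}\Lambda$. The even-numbered terms are independent, and so are the odd-numbered ones. Hoeffding's lemma and Cauchy--Schwarz give $\E e^{\pm6X_2}\le\exp(Cn^{2-2\beta}\Lambda)\le2$. The same argument applies to $X_3$.

Let $\mathsf T$ be the linear map from the finitely many relevant coefficients $\sigma_{mj}$ to $TA\in L^2(P_0)$, and define $\mathsf T'$ likewise. Then $X_1=\sigma^\top\mathsf M\sigma'$ with $\mathsf M=n\mathsf T^*\mathsf T'$. The kernel of $\mathsf T\mathsf T^*$ is the covariance function of $TA$. It is bounded and vanishes when $|t-\tilde t|\ge\Lambda$. Schur's test, applied to both maps, gives $\|\mathsf M\|_{\rm op}\le Cn\Lambda=o(1)$. By (b), the substitution $y=\Theta(t)$ and \eqref{eq:AB},
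\[
n^2\|\mathsf T\mathsf T^*\|_{\rm HS}^2\le Cn^2\iint_{[-4,4]^2}\operatorname{Cov}(A(y),A(\tilde y))^2\,dy\,d\tilde y\le Cc_1\log n .
\]
Hence $\|\mathsf M\|_{\rm HS}^2\le n^2\|\mathsf T\mathsf T^*\|_{\rm HS}\|\mathsf T'\mathsf T'^*\|_{\rm HS}\le Cc_1\log n$.

Since $\cosh y\le e^{y^2/2}$, replacing $\sigma$ and then $\sigma'$ by standard Gaussian vectors can only increase $\E e^{\pm6X_1}$. Thus
\[
\E e^{\pm6X_1}\le\det(I-36\,\mathsf M^\top\mathsf M)^{-1/2}\le\exp\big(36\|\mathsf M\|_{\rm HS}^2\big)\le n^{Cc_1}.
\]
For small $c_1$, H\"older's inequality gives $\E e^{2|X|}\le Cn^{1/5}$. So \eqref{eq:chi} is at most $Cn^{-1/10}$, which completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:mrc}}
Let $h(t)=D(\lfloor t/D\rfloor+1-\{t/D\})$. This link reverses the order within each cell of length $D$ and preserves it between cells. It satisfies $|h(t)-t|\le D$.

The index $\eta=-S$ is uniform on $[-3,3]$ and independent of $Z$. At $y\in(0,D)$, the gap $\eta-\eta'$ has density $(6-y)/36$, of which $(6-6y/D)/36$ comes from pairs in the same cell. Let $\mathrm{RC}(\gamma)$ be the population criterion in the direction $(\gamma,-1)$. Reversing the predicted order gains on pairs in the same cell and loses on the others. By the symmetry of $Z-Z'$, for $\|\gamma\|\le D/8$,
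\[
\mathrm{RC}(\gamma)-\mathrm{RC}(0)=\E\int_0^{|\gamma^\top(Z-Z')|}\frac{6+y-12y/D}{36}\,dy .
\]
The integrand lies in $[1/12,1/6]$. Put $m=\E|Z_1-Z_1'|>0$. The gain is at least $mD/96$ when $\|\gamma\|=D/8$, and at most $mD/192$ when $\|\gamma\|\le D/32$. For the latter $\gamma$, the opposite direction $(-\gamma,1)$ has criterion $1-\mathrm{RC}(\gamma)\le D/6$, which is below $\mathrm{RC}(0)=1-D/6$.

The empirical criterion converges uniformly in probability, since it is a bounded $U$-process indexed by a VC class \citep{Sherman}. With probability tending to one, no maximizer therefore gives $\|\hat\gamma_{\rm MRC}\|\le D/32$. Finally, $D/32>\Delta/64$. \qed

\end{document}
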